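# How Many Checks Does Robust Interaction Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive system looks for a user's favorite among $n$ tuples with $d$ attributes by asking pairwise comparisons. Each answer is wrong independently with probability $\theta\in(0,1/2)$. Robust algorithms protect themselves with *checks*: questions whose answers already follow from answers the system has accepted. We ask how many checks are needed if all other questions are free and accepted answers may be withdrawn only after the user contradicts herself.

We fix $d$ and $\theta$, draw the linear utility function uniformly at random, and consider datasets whose top-1 regions all have diameter at most $n^{-1/(d-1)+o(1)}$. When artificial tuples may be displayed, we prove three results. (1) With no check, the best accuracy is $n^{-\min\{\gamma,\,1/(d-1)\}+o(1)}$, where $\gamma=\log_2\frac1{1-\theta}$. (2) For $d\ge3$ and any fixed number $r\ge1$ of checks, the best accuracy is $1-\theta^r+o(1)$. It is attained with $O(\log n)$ questions and at most one contradiction. (3) For $d=2$, constant accuracy takes $\Theta(\log n)$ checks.

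The impossibility results allow any number of questions and any output rule. The optimum in (2) is also attained with real tuples alone if they are uniformly random on a sphere and the binary entropy of $\theta$ is below $1/(d-1)$.

## 1 INTRODUCTION

Suppose that Alice is choosing a car. A system shows her two cars at a time and asks which she prefers. Each answer confines her utility vector to a halfspace, and the intersection of these halfspaces is the *utility range*. If Alice never errs, the system only needs questions that cut this range.

Alice does err, however. The paper *Robust Interaction* [1] measured an error rate of 4.5%. It proposed alternating a Conjecture Phase, which trusts her answers, with a Verification Phase, which asks some of them again. Its authors try to verify sparingly, and they suggest rescaling the two displayed cars so that a repeated question looks different. Even so, their analysis allows on the order of $\log n$ verifications, and a rescaled question still has an answer that follows from what Alice has already said.

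Can the disguise be made perfect? That is, can errors be corrected using only questions that are logically open when they are asked? If not, how many questions with an implied answer must Alice put up with?

The answer comes from geometry. After Alice's first error, the utility range shrinks toward a wrong point $z$. Questions that cut the range can still reveal the *direction* from $z$ to her true vector, to any precision and confidence. They cannot reveal the *distance*. One contradiction lets the system leave $z$, take a second bearing from elsewhere, and intersect the two. This needs a utility space with at least two dimensions, so three attributes turn out to be easier than two.

**Contributions.** Table 1 summarizes the results.

- First, we bound the probability that any algorithm succeeds without catching the user in a contradiction (Theorem 1). The exponent is tight (Theorem 4). It changes form at $(1-\theta)^{d-1}=1/2$.
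- Second, we show that two attributes require $\Theta(\log n)$ checks (Theorem 2).
- Third, for $d\ge3$ we give an algorithm, *Verify-Once*, that is asymptotically optimal for every fixed budget of checks (Theorem 3). At $\theta=4.5\%$, its accuracy tends to 95.5% with one check and to about 99.8% with two.
- Fourth, we implement it with real tuples on random spherical data, provided that the binary entropy of $\theta$ is below $1/(d-1)$ (Theorem 5). At $\theta=4.5\%$ this covers $d=3$ and $d=4$.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Best accuracy with no check | $n^{-\gamma+o(1)}$ | $n^{-\min\{\gamma,1/(d-1)\}+o(1)}$ |
| Best accuracy with a fixed $r\ge1$ checks | $o(1)$ | $1-\theta^r+o(1)$ |
| Checks for a fixed accuracy in $(0,1)$ | $\Theta(\log n)$ | $\Theta(1)$ |

*Table 1: Results for fixed $d$ and $\theta$, well-spread datasets and the standard user (Section 2), with artificial tuples allowed.*

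**Organization.** Section 2 defines the problem and states the lower bound. Section 3 discusses related work. Sections 4 and 5 treat two attributes and more attributes, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 PROBLEM DEFINITION

### 2.1 Terminologies

The dataset $D\subset[0,1]^d$ has $n$ distinct tuples. A utility vector has positive entries that sum to 1. Put $k=d-1$ and identify the vector with its first $k$ entries. The *utility space* is then the open simplex
$$R_0=\{x\in\mathbb R^k: x_i>0,\ \textstyle\sum_i x_i<1\},$$
which has volume $1/k!$. The utility of each tuple is an affine function on $\mathbb R^k$.

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $B(z,\eta)=\{x:\|x-z\|<\eta\}$. For an affine function $g$, $\|g\|_1$ is the $\ell_1$ norm of its gradient. Logarithms are in base 2, $H$ is the binary entropy, and $\gamma=\log\frac1{1-\theta}$.

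As in [1], the *partition* of a tuple is the convex subset of $R_0$ on which it has the highest utility. Let $\Delta_D$ be the largest diameter of a partition in the maximum norm. By volume, $\Delta_D=\Omega(n^{-1/k})$. A family of datasets is *well-spread* if $\Delta_D\le n^{-1/k+o(1)}$.

For example, cut $[0,1]^k$ into $n$ equal cubes. For each center $c$, take a tuple with utility $2c\cdot x-|c|^2$, and shift and scale all tuples together into $[0,1]^d$. The partitions are the cubes intersected with $R_0$. Uniformly random points on a sphere are also well-spread with high probability (Lemma 9).

### 2.2 Checks and Contradictions

Comparing two tuples asks for the sign of an affine function $h\not\equiv0$ at the user's vector $u$. We call $h$ the *question*. Unless stated otherwise, artificial tuples are allowed, as in [4], so every such $h$ can be asked. If $h(u)=0$, both answers count as correct.

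Every answer becomes a *standing answer*. The *utility range* $R$ is the open convex set of points in $R_0$ that strictly satisfy all standing answers.

**Definition 1.** A question is *new* if it takes both signs on $R$. Otherwise it is a *check*. A *contradiction* occurs when a check is answered against its sign on $R$. After a contradiction, and only then, the algorithm withdraws standing answers of its choice so that $R$ is nonempty again.

Some rule on withdrawals is necessary, since withdrawing everything before each question would make checks disappear. Ours says that the user is believed until she contradicts herself. The algorithm may still use withdrawn answers in its calculations, and its output need not agree with $R$. Algorithms may be randomized and must halt with probability 1.

A user is *$\theta$-bounded* if each answer is wrong with probability at most $\theta$, conditionally on the past. The *standard user* has $u$ uniform in $R_0$ and errs independently with probability exactly $\theta$. *Accuracy* is the probability of returning the standard user's top-1 tuple. Let $\mathrm{Acc}_r(D)$ be the supremum of the accuracy over all algorithms that ask at most $r$ checks.

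### 2.3 Lower Bound

For $0<\varepsilon\le2$, write $\Psi(\varepsilon)=2^{C(\log\log(8/\varepsilon))^2}$. The constant $C$ depends only on $d$ and $\theta$ and may change between statements. Note that $\Psi(\varepsilon)=\varepsilon^{-o(1)}$.

**Theorem 1.** *Let $d\ge2$, $0<\theta<1/2$ and $0<\varepsilon\le1$. If any algorithm interacts with the standard user and outputs $y\in\mathbb R^k$, then*
$$\Pr[\|y-u\|\le\varepsilon\text{ and no contradiction occurs}]\le\varepsilon^{\min\{k\gamma,1\}}\,\Psi(\varepsilon).$$

*Proof sketch.* Take a point $z$ of the final range. The likelihood never decreases as $u$ moves toward $z$. Hence a user at distance $\Delta$ from $z$ is located with probability $O(\varepsilon/\Delta)$.

It remains to show that $\|u-z\|\le\Delta$ has probability about $\Delta^{k\gamma}$ at most. This is the main difficulty, because an error on a hyperplane near $u$ need not push the range far from $u$. Call a question *sensitive* if its hyperplane passes near $u$ relative to the current width of the range. Apart from luck, reaching distance $\Delta$ takes about $k\log(1/\Delta)$ sensitive questions. A potential based on Minkowski sums shows that $m$ of them occur with probability about $(1-\theta)^m$ at most. See Appendix A.1. □

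For an algorithm $A$, let $A^\circ$ simulate $A$ but answer each check itself with the implied answer. Then $A^\circ$ asks no checks. A run of $A^\circ$ that does not halt counts as a failure. We couple the two algorithms by using one error sequence for new questions and an independent one for checks. Their outputs agree whenever $A$ meets no contradiction.

**Corollary 1.** *Fix $d\ge2$ and $\theta$. On well-spread datasets, $\mathrm{Acc}_0(D)\le n^{-\min\{\gamma,1/k\}+o(1)}$ and $\mathrm{Acc}_r(D)\le1-\theta^r(1-o(1))$.*

*Proof.* Let $A$ ask at most $r$ checks. Apply Theorem 1 to $A^\circ$, with $\varepsilon=\Delta_D$ and with $y$ in the partition of the returned tuple. (The proof of Theorem 1 does not require halting.) Thus $A^\circ$ succeeds with probability at most $n^{-\min\{\gamma,1/k\}+o(1)}$. Given $u$ and the run of $A^\circ$, all checks of $A$ pass with probability at least $\theta^r$. So $A$ fails with probability at least $\theta^r\Pr[A^\circ\text{ fails}]$. □

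## 3 RELATED WORK

Interactive search with error-free users is studied in [4–6]. The closest work to ours is [1] (see also [2]). We take from it the error model and the division into conjecture and verification. Persistent errors are added in [3]. These papers bound the total number of questions.

Several methods avoid checks by design. The noiseless ranking algorithm of [7] asks only comparisons left ambiguous by earlier answers. Polyhedral conjoint analysis [8] chooses questions that cut the feasible polyhedron. Its sensitivity to response errors is well documented and has motivated Bayesian alternatives [9, 10]. Theorem 1 quantifies this weakness for every check-free rule for choosing pairwise questions, combined with every estimator.

Noisy binary search needs $O(\log(n/\delta))$ questions to fail with probability at most $\delta$ [11–13], and there are multidimensional versions [15, 16]. These algorithms ask implied questions freely. Our Lemma 2 is not new in substance. It combines Horstein's bisection [11] with the screening idea of Gretta and Price [14], and we prove the form that we need.

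Two other ideas are borrowed. The potential in Appendix A.1 uses the simultaneous cut from the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality [17]. Volumes of Minkowski sums also serve as potentials in contextual search [18]. The need for a second viewpoint is familiar from bearings-only tracking [19].

Compared with this literature, we count a different resource. To our knowledge, no earlier work determines the best accuracy attainable without implied questions, or shows that a number of them independent of $n$ is enough.

## 4 TWO-DIMENSIONAL CASE

When $d=2$, the utility space is an interval, and a new question is a threshold inside $R$.

**Theorem 2.** *Let $d=2$. An algorithm with accuracy $a$ that asks at most $r$ checks satisfies*
$$r+1\ge\frac{\theta}{1+\theta}\,a\log\frac1{\Delta_D}.$$
*For fixed $\theta$ and $a\in(0,1)$, $\Theta(\log n)$ checks are necessary and sufficient on well-spread datasets.*

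*Proof.* Contradictions divide a run into at most $r+1$ sessions. Suppose that a new question is answered wrongly. For the rest of that session, $u$ lies on one side of its threshold and $R$ lies on the other. The correct answer to every later new question in the session is therefore determined.

Record the correct answer to every check. Record also the correct answers to the new questions of each session, up to and including the first one answered wrongly. The expected length of this record is at most $r+(r+1)/\theta$.

Let $\xi$ consist of the error sequence and the algorithm's random bits. Given $\xi$, a decoder can replay the run from the record and knows when to stop reading. So the record is a prefix-free code that determines the output $Y$. Since $\xi$ is independent of $u$,
$$I(u;Y)\le I(u;Y\mid\xi)\le r+(r+1)/\theta.$$
Every partition has probability at most $\Delta_D$, so Fano's inequality gives $I(u;Y)\ge a\log(1/\Delta_D)-1$. Rearranging proves the bound.

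For sufficiency, the endpoints of the partitions are comparisons of real tuples. Noisy binary search over them succeeds with probability $1-\delta$ using $O(\log(n/\delta))$ questions in total [13]. □

## 5 MULTI-DIMENSIONAL ALGORITHM

*Verify-Once* has four phases, each run at most once. It takes a precision $\varepsilon\in(0,1/2]$, a failure parameter $\delta\in(0,1/2]$ and a budget $r\ge1$. Set
$$\alpha=\varepsilon/500,\qquad\zeta=\alpha,\qquad\eta=\alpha\zeta/(40k).$$
We keep $\zeta$ separate because Section 5.5 changes it. The algorithm computes an estimate $y$ of $u$ and returns a tuple with the highest utility at $y$.

### 5.1 Preliminaries

Suppose that $R$ meets $B(z,\eta)$, and let $g$ be a nonconstant affine function with $g(z)=0$. To ask $g$ *anchored at $z$*, choose $w\in R\cap B(z,\eta)$ and ask $h=g-g(w)$.

**Lemma 1.** *An anchored question is new and satisfies $|h-g|\le\eta\|g\|_1$. After either answer, $R$ still meets $B(z,\eta)$.*

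*Proof.* The function $h$ vanishes at a point of the open set $R\cap B(z,\eta)$, so it takes both signs there. Also $|h-g|=|g(w)-g(z)|\le\eta\|g\|_1$. □

Thus any hyperplane through one fixed point can be asked approximately, as often as we like, without a check. Such questions are logically new, although their hyperplanes may be very close together. The next subroutine tolerates the approximation.

**Lemma 2 (Search).** *Let $a\in[-2,2]$ be unknown, and let $0<\sigma\le1/3$, $0<\beta\le1/2$ and $\kappa>0$. Suppose that we may ask "is $a>t$?" for $t\in[-4,4]$. Suppose also that the answer is right with conditional probability at least $1-\theta$ whenever $|a-t|>\sigma$. Then*
$$\frac{(1+\kappa)\log(1/\sigma)}{1-H(\theta)}+O_{\kappa,\theta}\Big(\log\frac1\beta\Big)$$
*questions suffice to output $\hat a\in[-2,2]$ such that $|\hat a-a|\le4\sigma$ with probability at least $1-\beta$.*

The proof is in Appendix A.2. We use $\kappa=1$ until Section 5.5.

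### 5.2 Conjecture Phase and Bearing Phase

**Conjecture Phase.** For each coordinate, ask $\lceil\log(1/\eta)\rceil$ times about the midpoint of the current projection of $R$ onto that coordinate. All these questions are new. Then choose $z\in R$. We have $R\subseteq B(z,\eta)$, although $u$ may be far away.

**Bearing Phase.** All questions in this phase are anchored at $z$.

- **Step 1.** Scan the $2k$ functions $\pm(x_i-z_i)$, keeping the one that appears largest at $u$. Decide each comparison by a majority of $O(\log(2k/\delta))$ questions about the difference. Call the winner $\lambda(x)=v_j(x_j-z_j)$, where $v_j=\pm1$.
- **Step 2.** For each $i\ne j$, estimate $(u_i-z_i)/\lambda(u)$ by Search with $\sigma=\alpha/4$ and $\beta=\delta/(4k)$. For threshold $t$, ask $x_i-z_i-t\lambda(x)$. Call the result $v_i$.

This gives a direction $v$ with $\|v\|\le2$. The function
$$e(x)=x-z-\lambda(x)v$$
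measures the deviation of $x$ from the line $z+\mathbb Rv$. We always have $\|e(u)\|\le3\|u-z\|$.

**Lemma 3.** *Suppose that the user is $\theta$-bounded and $\|u-z\|\ge\zeta$. With probability at least $1-\delta/2$, we have $\lambda(u)\ge\zeta/2$ and $\|e(u)\|\le\alpha$.*

*Proof.* Each difference $g$ in Step 1 has $\|g\|_1=2$. With probability at least $1-\delta/4$, every comparison between values more than $2\eta$ apart is decided correctly. Then
$$\lambda(u)\ge\|u-z\|-4k\eta\ge\|u-z\|/2,$$
so each ratio $a_i=(u_i-z_i)/\lambda(u)$ lies in $[-2,2]$.

A question $g$ in Step 2 has $\|g\|_1\le5$ and $g(u)=\lambda(u)(a_i-t)$. If $|a_i-t|>\alpha/4$, then $|g(u)|>\alpha\zeta/8\ge5\eta$, so anchoring preserves its sign. By Lemma 2, all $|v_i-a_i|\le\alpha$ except with probability $\delta/4$. Finally, $e_j\equiv0$, and $|e_i(u)|=\lambda(u)|a_i-v_i|\le\alpha$ for $i\ne j$. □

### 5.3 Verification Phase and Ranging Phase

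**Verification Phase.** The function $\lambda-\eta$ is negative on $R$, so it is a check. Ask it up to $r$ times, stopping at the first contradiction. If none occurs, output $y=z$.

This check is chosen so that a user far from $z$ contradicts herself by answering *correctly*.

**Ranging Phase.** Withdraw all answers. Since $k\ge2$, we can choose $i\ne j$ and put $\mu=e_i$. Consider the point whose coordinates all equal $1/(4k)$, and the point obtained from it by adding $1/2$ to coordinate $i$. Both lie in $R_0$, and $\mu$ differs by $1/2$ between them. Let $z'$ be one of them with $|\mu(z')|\ge1/4$, and define
$$g_t(x)=\lambda(x)-t-\frac{\lambda(z')-t}{\mu(z')}\,\mu(x).$$
This function vanishes at $z'$ and equals $\lambda-t$ on the line $z+\mathbb Rv$.

Estimate $\lambda(u)$ by Search with $\sigma=61\alpha$ and $\beta=\delta/2$, asking $g_t$ anchored at $z'$. If the result is $\hat a$, output $y=z+\hat av$.

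**Theorem 3.** *Let $d\ge3$. Using artificial tuples, Verify-Once asks $O_\theta(d\log\frac d{\varepsilon\delta})$ new questions and at most $r$ checks, and it meets at most one contradiction. For every $u\in R_0$ and every $\theta$-bounded user,*
$$\Pr[\|y-u\|\le\varepsilon]\ge1-\theta^r-\delta.$$

*Proof.* The counts follow from Lemmas 1 and 2. We consider two cases.

- If $\|u-z\|<\zeta=\alpha$, then outputting $z$ is correct, and $\|e(u)\|\le3\alpha$.
- Otherwise, Lemma 3 gives $\|e(u)\|\le\alpha$ and $\lambda(u)>\eta$, except with probability $\delta/2$. The algorithm then stops in Verification Phase only if all $r$ answers are wrong. This has probability at most $\theta^r$.

It remains to analyze Ranging Phase when $\|e(u)\|\le3\alpha$. For $|t|\le4$, the coefficient of $\mu$ in $g_t$ has absolute value at most 20. Since $\|\mu\|_1\le3$, we get $\|g_t\|_1\le61$. So the value at $u$ of the question actually asked differs from $\lambda(u)-t$ by at most $60\alpha+61\eta\le61\alpha$.

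By Lemma 2, $|\hat a-\lambda(u)|\le244\alpha$ except with probability $\delta/2$. Then $\|y-u\|\le3\alpha+2\cdot244\alpha\le\varepsilon$. □

**Corollary 2.** *For $d\ge3$ and every dataset, accuracy $1-\theta^r-2\delta$ is attainable with artificial tuples, $r$ checks and $O_\theta(d\log(nd/\delta))$ new questions. For fixed $d\ge3$, $\theta$ and $r\ge1$, well-spread datasets have $\mathrm{Acc}_r(D)=1-\theta^r+o(1)$.*

*Proof.* Consider the points within distance $\varepsilon$ of a hyperplane. Along the axis on which the hyperplane has its largest coefficient, they form segments of length at most $2k\varepsilon$. The projection of $R_0$ along that axis has volume $1/(k-1)!$, so $u$ is such a point with probability at most $2k^2\varepsilon$.

There are at most $n^2/2$ comparison hyperplanes. Taking $\varepsilon=\delta/(nk)^2$ proves the first claim. For the second, take $\delta=1/n$ and use Corollary 1. □

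### 5.4 Interaction without Checks

**Theorem 4.** *Fix $d\ge2$ and $\theta$. On well-spread datasets, $\mathrm{Acc}_0(D)=n^{-\min\{\gamma,1/k\}+o(1)}$. This accuracy is attained with $O(\log n)$ questions on artificial tuples.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound we give two check-free algorithms, each of which works for every $u$.

1. Run Conjecture Phase with $\eta=\varepsilon$ and output $z$. If no answer is wrong, then $\|z-u\|\le\varepsilon$. This has probability at least $(1-\theta)^k\varepsilon^{k\gamma}$.
2. Run the first two phases with $\delta=1/2$, and output $z+av$ for $a$ uniform in $[-1,1]$. With probability at least $3/4$ we have $\|e(u)\|\le3\alpha$. With conditional probability at least $\varepsilon/8$ we have $|a-\lambda(u)|\le\varepsilon/4$. The output is then within $\varepsilon$ of $u$.

Each partition is convex and has surface area $O(\Delta_D^{k-1})$. Hence
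$$\Pr[u\text{ is within }\varepsilon\text{ of the boundary of its partition}]=O(n\Delta_D^{k-1}\varepsilon).\tag{1}$$
Some $\varepsilon=n^{-1/k-o(1)}$ makes this at most $1/2$. The better of the two algorithms then has accuracy $\Omega(\varepsilon^{\min\{k\gamma,1\}})$. □

So when $(1-\theta)^{d-1}\ge1/2$, no check-free method has a better exponent than plain bisection that ignores errors. At $\theta=4.5\%$, this holds for all $d\le16$.

### 5.5 Real Tuples

Anchoring appears to need arbitrarily fine adjustments to the displayed tuples. However, $n$ real tuples supply about $n^2$ hyperplanes, and this can be enough.

**Theorem 5.** *Fix $d\ge3$, $r\ge1$ and $\theta\in(0,1/2)$ with $H(\theta)<1/(d-1)$. Let $D$ consist of $n$ independent uniform points on the sphere inscribed in $[0,1]^d$. With probability $1-o(1)$ over $D$, there is an algorithm that displays only tuples of $D$, asks $O(\log n)$ questions including at most $r$ checks, and has accuracy $1-\theta^r-o(1)$. This accuracy is optimal up to the $o(1)$ term.*

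*Proof sketch.* We keep a ball inside $R$ near the anchor, initially of radius about $n^{-1/k}$. For any required direction, some real comparison with nearly that direction passes within about $n^{-1-1/k}$ of the ball's center. Each question roughly halves the radius, so almost $\log n$ anchored questions are available. Bearing Phase uses about $\frac{k-1}{k(1-H(\theta))}\log n$ of them, which is fewer. See Appendix A.3. □

## 6 CONCLUSION

On well-spread data, an accurate system must usually catch the standard user contradicting herself. With at least three attributes and artificial tuples, one contradiction is enough, and each check multiplies the limiting failure probability by exactly $\theta$. With two attributes, logarithmically many checks are unavoidable.

These results are asymptotic. The constants in Theorem 1 are large, and we have run no experiments. It remains open how many checks real tuples require when $H(\theta)\ge1/(d-1)$, and on general datasets.

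## A RELATED PROOFS

### A.1 Proof of Theorem 1

Replace $A$ by $A^\circ$ and fix its random bits. The algorithm is now a binary tree, possibly infinite, in which every question is new. All events below include the requirement that a leaf is reached.

Each node $\tau$ has a nonempty range $R_\tau$. Scale its question so that its supremum and infimum on $R_\tau$ differ by 1. Let $h_1,h_2,\dots$ be the questions on the path to $\tau$, each multiplied by the sign of its answer. Since they were new,
$$0<h_i<1\quad\text{on }R_\tau.\tag{2}$$
Put $\ell(a)=1-\theta$ for $a>0$ and $\ell(a)=\theta$ otherwise. Let $L_\tau(u)=\prod_i\ell(h_i(u))$. The joint density of the leaf $\tau$ and of $u\in R_0$ is $k!\,L_\tau(u)$.

At each leaf, fix any point $z=z_\tau\in R_\tau$.

**Lemma 4.** *For $\Delta\ge\varepsilon$,*
$$\Pr[\|u-y\|\le\varepsilon,\ \Delta<\|u-z\|\le2\Delta]\le6\cdot2^k\,\frac\varepsilon\Delta\,\Pr[\|u-z\|\le2\Delta].$$

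*Proof.* Fix a leaf, and let $S\subseteq R_0$ be the set of $u$ in the event on the left. The distances of its points from $z$ lie in an interval $[a,a+2\varepsilon]$ with $a\ge\Delta$.

Contract $S$ toward $z$ by the factors $1-3i\varepsilon/\Delta$, for integers $0\le i\le\Delta/(6\varepsilon)$. There are at least $\Delta/(6\varepsilon)$ images. They lie in $R_0$ within distance $2\Delta$ of $z$. They are disjoint because their intervals of distances are disjoint.

By (2), $h_i(u)>0$ implies $h_i>0$ on the segment $[z,u]$. So contraction does not decrease $L_\tau$. Its Jacobian is at least $2^{-k}$, so each image has at least $2^{-k}$ times the mass of $S$. Sum over the images and the leaves. □

Call step $i$ *sensitive* if $|h_i(u)|\le2$. Let $M$ be the number of sensitive steps.

**Lemma 5.** $\Pr[\|u-z\|\le\Delta,\ M<m]\le k!\,(2\Delta)^k\,(2(1-\theta))^m.$

*Proof.* For $b\in\mathbb R^k$, define a random walk down the tree. At a question $h$ with $|\nabla h\cdot b|\le1$, it chooses an answer uniformly. At any other question, it answers with the sign of $\nabla h\cdot b$ with probability $1-\theta$. Let $Q_b(\tau)$ be its probability of reaching leaf $\tau$.

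For $u=z_\tau+b$, we have $h_i(u)=h_i(z_\tau)+\nabla h_i\cdot b$. By (2), a step of the first kind is sensitive. At a step of the second kind, $h_i(u)$ has the sign of $\nabla h_i\cdot b$, so its factors in $L_\tau$ and $Q_b$ agree. Hence $M<m$ implies
$$L_\tau(z_\tau+b)\le(2(1-\theta))^mQ_b(\tau).$$
Sum over the leaves using $\sum_\tau Q_b(\tau)\le1$, and integrate over $\|b\|\le\Delta$. □

We next need a fact about thin slabs. Put $N=(4k+1)^k$.

**Lemma 6.** *Let $P\subset\mathbb R^k$ be bounded, open and convex, and let $E=S+P$ for a bounded set $S$. Let $G$ be an affine function whose range on $P$ has length $s=4\Lambda J$, where $\Lambda>0$ and $J$ is a positive integer. Then*
$$\mathrm{vol}(E\cap\{|G|\le\Lambda\})\le\frac NJ\,\mathrm{vol}(E\cap\{|G|\le\Lambda+s\}).$$

*Proof.* By John's theorem [20], some affine image of $P$ lies between concentric balls of radii 1 and $k$. The larger ball is covered by at most $N$ open balls of radius $1/2$. So $P$ is covered by at most $N$ translates $t_j+P/2$. The set on the left is therefore covered by the sets
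$$E_j=\big(S+(P\cap(t_j+P/2))\big)\cap\{|G|\le\Lambda\}.$$

Choose $p_1,\dots,p_J\in P$ whose $G$-values are pairwise more than $4\Lambda$ apart. For fixed $j$, the $J$ translates $E_j-t_j+p_i/2$ lie in disjoint slabs.

Write a point of $E_j$ as $a+p$, with $a\in S$ and $p\in P\cap(t_j+P/2)$. By convexity, $p-t_j+p_i/2\in P$. So the translated point stays in $a+P\subseteq E$, and its $G$-value changes by at most $s$. Thus $J\,\mathrm{vol}(E_j)\le\mathrm{vol}(E\cap\{|G|\le\Lambda+s\})$. Sum over $j$. □

**Lemma 7.** *For integers $m\ge4/\theta$, $\Pr[M\ge m]\le(1-\theta)^m\,2^{O(\log^2m)}$.*

*Proof.* Put $c=1/m$ and $K=1+16Nm$. For $\Lambda\ge2$, put $s=8Nm\Lambda$, so that $K\Lambda=\Lambda+2s$. Define
$$\varphi(a)=\begin{cases}1-2c&|a|\le\Lambda,\\ c&\Lambda<|a|\le K\Lambda,\\ \ell(a)&|a|>K\Lambda,\end{cases}\qquad f^\Lambda_\tau(u)=\mathbf 1_{R_0}(u)\prod_i\varphi(h_i(u)).$$
Near a hyperplane, *both* answers now have weight almost 1. We claim that nevertheless
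$$k!\sum_{\text{leaves }\tau}\int f^\Lambda_\tau\le(K\Lambda)^k.\tag{3}$$

*The potential.* Let
$$F_\tau(x)=\sup_{w\in R_\tau}f^\Lambda_\tau(x-sw),\qquad\Phi(\tau)=\int F_\tau.$$
Fixing one $w$ shows that $\Phi(\tau)\ge\int f_\tau^\Lambda$. At the root, $\Phi=\mathrm{vol}(R_0+sR_0)=(1+s)^k/k!\le(K\Lambda)^k/k!$. So (3) follows if the potentials of the two children of each node sum to at most the potential of the node.

Fix a node with question $h$. Write $F$ for its function and $F_+,F_-$ for those of its children. Let $G(x)=\nabla h\cdot x+(1+s)h(0)$. If $x=u+sw$, then
$$h(u)=G(x)-s\,h(w).$$
Here $0<h(w)<1$ in the positive child and $-1<h(w)<0$ in the negative child. By symmetry, assume $G(x)\ge0$. Note that $\varphi\le1-2c$ and $c\le\theta$. There are three cases.

- If $G(x)\le\Lambda$, then $F_+(x)+F_-(x)\le2F(x)$.
- If $\Lambda<G(x)\le\Lambda+s$, every representation of $x$ in the negative child has $\Lambda<h(u)<K\Lambda$ and receives the factor $c$. So $F_+(x)+F_-(x)\le(1-c)F(x)$.
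- If $G(x)>\Lambda+s$, every representation in either child has $h(u)>\Lambda$. The two factors are at most $1-\theta$ and $\theta$. So $F_+(x)+F_-(x)\le F(x)$.

Let $X$ and $Y$ be the integrals of $F$ over $\{|G|\le\Lambda\}$ and $\{|G|\le\Lambda+s\}$. The total potential increases by at most $X-c(Y-X)\le2X-cY$.

For $t\ge0$, the level set $\{F>t\}$ equals $\{f^\Lambda_\tau>t\}+sR_\tau$. Apply Lemma 6 with $P=sR_\tau$ and $J=2Nm$, and integrate over $t$. This gives $X\le cY/2$, which proves (3).

*Choosing the scale.* Put $\Lambda_j=2K^j$ and $\nu=(1-\theta)/(1-2c)\le1-\theta/2$. Choose an integer $a=O(\log m)$ with $\nu^aK^k\le1/2$.

Fix a leaf and a vector $u$ with $M\ge m$. Let $m_j$ count the steps with $|h_i(u)|\le\Lambda_j$, so that $m_0=M$. The path is finite, so there is a first $j$ with $m_{j+1}\le m_j+a$. For this $j$ we have $m_j\ge m+ja$. Comparing $\ell$ with $\varphi$ step by step gives
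$$L_\tau(u)\le\nu^{m+ja}\,m^a\,f_\tau^{\Lambda_j}(u).$$
Summing over all possible $j$ and using (3),
$$\Pr[M\ge m]\le\sum_{j\ge0}\nu^{m+ja}m^a(2K^{j+1})^k\le2(2K)^km^a\nu^m.$$
Finally, $\nu^m=(1-\theta)^m(1-2/m)^{-m}=O((1-\theta)^m)$. □

**Lemma 8.** *For every check-free algorithm and $0<\Delta\le2$, $\Pr[\|u-z\|\le\Delta]\le\Delta^{k\gamma}\Psi(\Delta)$.*

*Proof.* Take $m=\lceil k\log(1/\Delta)\rceil$. If $m<4/\theta$, the claim is trivial for a large enough constant in $\Psi$. Otherwise add the bounds of Lemmas 5 and 7, using $2^m\Delta^k\le2$ and $(1-\theta)^m\le\Delta^{k\gamma}$. □

We now finish the proof of Theorem 1. Split the event $\|u-y\|\le\varepsilon$ according to the value of $\|u-z\|$, which is below 1. By Lemmas 4 and 8, its probability is at most
$$\Psi(\varepsilon)\Big(\varepsilon^{k\gamma}+6\cdot2^k\sum_{\substack{\Delta=2^i\varepsilon<1\\ i\ge0}}\frac\varepsilon\Delta(2\Delta)^{k\gamma}\Big).$$
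For $\varepsilon\le\Delta\le1$, we have $\varepsilon\Delta^{k\gamma-1}\le\varepsilon^{\min\{k\gamma,1\}}$. The number of terms is $O(\log(2/\varepsilon))$, which is absorbed into $\Psi$. □

### A.2 Proof of Lemma 2

Put $c_\theta=1-H(\theta)$ and $T=\lceil(1+\kappa)\log(1/\sigma)/c_\theta+C\log(2/\beta)\rceil$, where $C=C(\kappa,\theta)$ is large. Start with the uniform probability density on $[-3,3]$. For $T$ steps, ask about its median. Multiply the density by $2(1-\theta)$ on the answered side and by $2\theta$ on the other side. The total mass stays 1.

Let $W$ be the mass of $[a-\sigma,a+\sigma]$, initially $\sigma/3$. Call a step *near* if its threshold lies in this interval. Each increment of $\log W$ lies in $[\log2\theta,1]$. At a step that is not near, its conditional mean is at least $c_\theta$.

Let $T'$ be the number of near steps. By Azuma's inequality, with probability at least $1-\beta/2$,
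$$0\ge\log W\ge\log(\sigma/3)+c_\theta T-\Big(c_\theta+\log\frac1{2\theta}\Big)T'-O_\theta\big(\sqrt{T\log(2/\beta)}\big).$$
For large $C$, the first two terms on the right sum to at least $\kappa c_\theta T/(1+\kappa)$, and the last term is at most half of this. So $T'\ge c'T$ for a constant $c'=c'(\kappa,\theta)>0$.

Sort the thresholds and keep every $\lceil c'T\rceil$-th one. The near thresholds are consecutive, so one of these at most $1/c'$ candidates is within $\sigma$ of $a$.

For each candidate $t$, ask about $t-3\sigma$ and $t+3\sigma$, deciding each by a majority of $O(\log(1/\beta))$ questions. Accept $t$ if $a$ appears to lie between them. Except with probability $\beta/2$, all majorities at distance more than $\sigma$ from $a$ are right. Then the near candidate is accepted, and every accepted candidate is within $4\sigma$ of $a$. Output an accepted candidate clipped to $[-2,2]$, or 0 if there is none. □

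### A.3 Proof of Theorem 5

Call $D$ *$(\omega,\rho)$-rich* if the following holds. For every $w\in R_0$ and every affine $g$ with $|\nabla g|=1$, some comparison of two tuples of $D$ is a positive multiple of a function $h$ with
$$|\nabla h|=1,\qquad|\nabla h-\nabla g|\le\omega,\qquad|h(w)|\le\rho.$$

**Lemma 9.** *Fix $d\ge3$. Suppose that $\rho\le\omega\le n^{-1/k}$ and $\omega^{k-1}\rho\ge(\log n)^3/n^2$. With probability $1-o(1)$, $n$ independent uniform points on a sphere are $(\omega,\rho)$-rich and have $\Delta_D=O((\log n/n)^{1/k})$.*

*Proof.* Translation and scaling do not affect comparisons, so use the unit sphere centered at 0. Let $D_1$ be the first half of the points. By the usual net argument, with probability $1-o(1)$ every point of the sphere is within $\Delta=C(\log n/n)^{1/k}$ of $D_1$. Assume this. The top-1 tuple is the one nearest in angle to the utility vector, so $\Delta_D=O(\Delta)$.

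For $w\in R_0$, let $\hat w\in\mathbb R^d$ be the full utility vector. Fix $w$ and a unit vector $a\perp\hat w$. For a small constant $c_0$, the set
$$E=\{a':|a'|=1,\ |a'-a|\le c_0\omega,\ |a'\cdot\hat w|\le c_0\rho\}$$
has measure $\Omega(\omega^{k-1}\rho)$.

The cap $\{p:p\cdot a\ge2/3\}$ contains $\Omega(n/\log n)$ points of $D_1$ that are pairwise at least $\Delta$ apart. For each such $p$, define
$$\phi_p(a')=p-2(p\cdot a')a'.$$
For large $n$, we have $p\cdot a'\ge1/2$ on $E$. Hence $p-\phi_p(a')$ is a positive multiple of $a'$. Moreover, $\phi_p$ maps $E$ injectively into the sphere with Jacobian $2^k(p\cdot a')^{k-1}\ge1$.

The set $\phi_p(E)$ lies within $4\omega$ of the reflection of $p$ in $a^\perp$. Since $\Delta>8\omega$, these sets are disjoint. Their union therefore has measure $\Omega(\log^2n/n)$. The second half of the points misses it with probability $\exp(-\Omega(\log^2n))$. Otherwise, some difference of two tuples has its direction in $E$.

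Take a union bound over a $c_0\rho$-net of the pairs $(\hat w,a)$, which has polynomial size. For every pair, some difference then has a direction $a'$ with $|a'-a|\le2c_0\omega$ and $|a'\cdot\hat w|\le2c_0\rho$.

Finally, $g-g(w)$ is a positive multiple of $x\mapsto a\cdot\hat x$ for some unit $a\perp\hat w$. Such an $a$ has entries of both signs, so the gradient $(a_i-a_d)_{i\le k}$ has length at least $1/(2\sqrt d)$. Normalizing gradients therefore enlarges the two errors only by a factor depending on $d$. A small enough $c_0$ gives richness. □

To prove the theorem, take $\varepsilon=n^{-1/k}/\log n$ and $\delta=\zeta=1/\log n$. Define $\alpha$ and $\eta$ from these as in Section 5, and put
$$\omega=\frac\eta{100k},\qquad\rho=\frac{(\log n)^3}{n^2\omega^{k-1}}=n^{-1-1/k+o(1)}.$$
Assume the conclusion of Lemma 9. Let $s\in(\eta/8,\eta/4]$ be a power of $1/2$. Put $\xi=\rho+\sqrt2\,\omega$, so that $\xi<s/(4k)$ for large $n$.

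The Euclidean diameter of $R_0$ is $\sqrt2$. So every affine function that has a unit gradient and vanishes somewhere in $R_0$ is within $\xi$ of a real question, uniformly on $R_0$. We now implement each part of the algorithm.

*Conjecture Phase.* Maintain an open dyadic box that meets $R_0$, starting from $(0,1)^k$. Halve its sides until they all equal $s$. If the upper half misses $R_0$, keep the lower half without asking. Otherwise, ask a real question within $\xi$ of the ideal one and keep the answered half.

The lower corner $c$ of any such box satisfies $\sum_ic_i\le1-s$. Consider the Euclidean ball of radius $s/(4k)$ about $c+\frac s{2k}(1,\dots,1)$. It lies in $R_0$ and at distance more than $\xi$ from the faces of the box. So it satisfies every answer leading to that box. Whenever a question is asked, both halves contain such a ball, so the question is new.

Let $c$ be the lower corner of the final box, and let $z$ be the center of its ball. Every $x\in R$ has $x_i>c_i-\xi$ for all $i$. It also has $x_i<c_i+s+k\xi$. This is immediate if that upper face was asked about or equals 1. If it was skipped, then $c_i+s+\sum_{l\ne i}c_l\ge1$, and the bound follows from $\sum_lx_l<1$. Hence $R\subseteq B(z,\eta/2)$.

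This phase is check-free, so Lemma 8 gives $\|u-z\|\ge\zeta$ with probability $1-o(1)$.

*Anchored questions.* Maintain a Euclidean ball inside $R$. At the start of Bearing Phase or Ranging Phase, it has radius $b_0=s/(4k)$ and is centered at the anchor. To ask $g$, normalize it so that $|\nabla g|=1$, and apply richness at the current center. On $R_0$, the resulting question satisfies
$$|h-g|\le b_0+\xi\le\eta\|g\|_1,$$
as in Lemma 1.

If the current radius is $b>\rho$, the question is new, and each side contains a ball of radius $(b-\rho)/2$ inside the current one. After $T$ questions the radius is at least $b_02^{-T}-\rho$. Since $b_0/\rho=n^{1-o(1)}$, we can ask $(1-c_1)\log n$ anchored questions for any fixed $c_1>0$ and large $n$.

By Lemma 2, Bearing Phase uses at most
$$\Big(\frac{(1+\kappa)(k-1)}{k(1-H(\theta))}+o(1)\Big)\log n$$
questions. The same bound covers Ranging Phase, because $k\ge2$. Since $H(\theta)<1/k$, a small fixed $\kappa$ makes the leading constant less than 1.

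*Verification Phase.* When the conclusion of Lemma 3 holds, $\lambda-\eta$ vanishes on the segment $[z,u]\subset R_0$. Ask a real question within $\xi$ of it. (If it vanishes nowhere in $R_0$, stop.) This question is negative on $R\subseteq B(z,\eta/2)$. It is positive at $u$ because $\zeta/2>\eta+\xi$. So it is a check whose correct answer is a contradiction.

The proof of Theorem 3 now gives $\|y-u\|\le\varepsilon$ with probability at least $1-\theta^r-o(1)$. By (1), $u$ is within $\varepsilon$ of the boundary of its partition with probability $O((\log n)^{-1/k})$. This proves the stated accuracy. The dataset is well-spread, so Corollary 1 proves optimality. □
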